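\documentclass{amsart}
\usepackage{fullpage,bm,amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\tens}[1]{\bm{\mathcal{#1}}}
\def\tA{{\tens{A}}}
\def\tB{{\tens{B}}}
\def\tE{{\tens{E}}}
\def\tN{{\tens{N}}}
\def\tX{{\tens{X}}}
\def\bcirc{{\mathrm{bcirc}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator*{\avg}{avg}

\title{The Corruption Capacity of Tensor Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

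\begin{abstract}
We study t-product systems $\tA\tX=\tB$ with $\tA\in\R^{m\times l\times n}$ in which some entries of $\tB$ have been replaced by arbitrary values. The known guarantees for quantile-based tensor Kaczmarz methods need some row slices of $\tB$ to be free of corruptions. We determine, up to constant factors, how much corruption can be tolerated when every row slice is affected. For Gaussian $\tA$ with $l\le(1-\eta)m$, the largest fraction of each tube fiber that can be corrupted adversarially while stable recovery remains possible is of order $\min\{1,m/\log n\}$. Below this level, a masked quantile Kaczmarz method converges linearly from every starting point. Above it, no decoder is stable. The logarithm comes from the t-product itself: no tensor of full rank stably tolerates a constant fraction of corruptions unless $m\gtrsim\log n$. The main tool is a compression theorem for the Fourier spectrum of a sparse vector-valued signal on a cyclic group.
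\end{abstract}
\maketitle

\section{Introduction}
A tall Gaussian matrix system can be solved even when a constant fraction of its right-hand side has been altered by an adversary~\cite{CT}, and the quantile randomized Kaczmarz method does so with simple row operations~\cite{HNRS}. Castillo et al.~\cite{QTRK} began the corresponding study of the tensor system
\begin{equation}\label{eq:system}
\tA\tX=\tB,\qquad \tA\in\R^{m\times l\times n},\quad \tX\in\R^{l\times p\times n},\quad \tB\in\R^{m\times p\times n},
\end{equation}
under the t-product~\cite{KM}. Such systems describe multichannel deconvolution and deblurring. The tube length $n$ is then a number of samples, and it may be far larger than the number $m$ of row slices.

The method QTRK of~\cite{QTRK} discards a whole row slice when one of its $pn$ entries looks suspicious, so $m$ well-placed corruptions leave it no clean equation. The masked variant mQTRK can stall forever~\cite[Remark 3]{QTRK}, and the hypothesis of its error bound~\cite[Theorem 2]{QTRK} allows fewer than $m$ corruptions among the $mpn$ entries. Castillo et al.\ ask for a guarantee in terms of the proportion of corrupted entries, independent of the proportion of corrupted row slices, and for a masked method that cannot stall.

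Both requests lead to a question that does not mention any algorithm. \emph{How many corrupted entries can a t-product system tolerate?} Each column slice of \eqref{eq:system} consists of $mn$ equations in $ln$ unknowns, so the matrix theory suggests a constant fraction. We show that this is false in general, and we find the correct order for Gaussian tensors.

\subsection{Contributions}
Let an adversary who knows $\tA$ and the solution corrupt a fraction $\beta$ of every tube fiber of $\tB$. Let $\tA$ be Gaussian with $l\le(1-\eta)m$ for a fixed $\eta>0$. Our main result (Theorem~\ref{thm:capacity} and Corollary~\ref{cor:main}) is that the threshold for stable recovery, which we call the \emph{corruption capacity}, has order
\[
\min\Big\{1,\frac{m}{\log n}\Big\}.
\]
No relation between $m$ and $n$ is assumed. The result covers two row slices with arbitrarily long tubes, the matrix-like regime $m\ge\log n$, and everything in between.

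Below capacity, a tube-wise masked quantile Kaczmarz method converges from every initialization at rate $1-c_\eta/m$ per step, and it is stable under additional dense noise. It reduces the error by a factor $\varepsilon$ at the cost of $O_\eta(\log(1/\varepsilon))$ t-products. Above capacity, every decoder amplifies noise by at least $\frac1{14}\exp\big(\frac16\sqrt{\beta\log n/m}\big)$.

We also prove that a better choice of $\tA$ cannot restore the matrix behavior. For every tensor of full rank, the stably correctable fraction tends to zero with $m/\log n$ (Theorem~\ref{thm:barrier}).

\subsection{Organization}
Section~\ref{sec:background} fixes notation and reviews earlier work. Section~\ref{sec:method} presents the algorithm and reduces the problem to a single condition number. Section~\ref{sec:compress} proves the compression theorem, which is the main part of the argument. Section~\ref{sec:capacity} deduces the capacity of Gaussian systems, and Section~\ref{sec:barrier} treats arbitrary tensors.

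\section{Background and Related Work}\label{sec:background}

\subsection{Notation}
We write $\tB_{i::}$, $\tB_{:j:}$ and $\tB_{ij:}$ for row slices, column slices and tubes. The symbol $|\cdot|$ denotes the Euclidean norm of a vector or the size of a set, and $|\cdot|_1$ is the $\ell_1$ norm. Logarithms are natural and $n\ge2$. Constants $c,C$, and those implied by $\lesssim$ and $O(\cdot)$, are absolute unless a dependence is indicated.

We identify a column slice of $\tB$ with a function $f:\Z_n\to\C^m$ whose components $f_1,\dots,f_m$ are the tubes. With $e_\xi(t)=e^{2\pi\mathrm{i}\xi t/n}$ and $\avg_t$ the average over $\Z_n$, put
\[
\widehat f(\xi)=\avg_t f(t)\overline{e_\xi(t)},\qquad \|f\|_r^r=\avg_t|f(t)|^r,\qquad \|f\|^2=\|f\|_2^2=\sum_\xi|\widehat f(\xi)|^2 .
\]
Inner products of functions are normalized in the same way. The \emph{spectrum} of $f$ is the support of $\widehat f$. Products of $\C^m$-valued objects are taken componentwise.

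\subsection{The t-product in the Fourier Domain}
The t-product is given by $(\tA\tX)_{ij:}=\sum_h\tA_{ih:}*\tX_{hj:}$, where $*$ is circular convolution. Thus $\tA$ acts on each column slice separately, through a block-circulant matrix $\bcirc(\tA)$. Let $V_\xi\subset\C^m$ be the column space of $\sum_t\tA_{::t}\overline{e_\xi(t)}$. The complex range of $\bcirc(\tA)$ is
\[
V=\{f:\ \widehat f(\xi)\in V_\xi\text{ for all }\xi\in\Z_n\}.
\]
We say that $\tA$ has \emph{full rank} if $\dim V_\xi=l\ge1$ for all $\xi$. In that case $\tA^\dagger=(\tA^*\tA)^{-1}\tA^*$ exists, and $\tA\tA^\dagger$ acts on column slices as the orthogonal projection $P$ onto $V$.

We call $\tA$ \emph{Gaussian} if its entries are i.i.d.\ standard normal. If $l\le m$, it then has full rank almost surely. For $\xi\ne-\xi$, the space $V_\xi$ is a uniformly random complex subspace. For $\xi=-\xi$, it is the complexification of a uniformly random real subspace. These spaces are independent apart from the relation $V_{-\xi}=\overline{V_\xi}$.

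\subsection{Kaczmarz Methods for Corrupted Systems}
Randomized Kaczmarz~\cite{SV} was extended to the t-product by Ma and Molitor~\cite{MM}. Quantile tests were introduced in~\cite{HNRS} and analyzed for general matrices in~\cite{St}. Averaged block versions appear in~\cite{CJNR,SR} and a streaming version in~\cite{Massart}. For matrices with independent random rows, these methods tolerate a constant fraction of corruptions. The rows of $\bcirc(\tA)$ are the shifts of only $m$ vectors, so those guarantees do not apply to it.

Our algorithm uses the masking idea of~\cite{QTRK}, applied to single entries of the residual. Its deterministic analysis is close to that of trimmed gradient and averaged block methods~\cite{BJK,CJNR}. The difficulty lies in verifying the hypothesis of that analysis.

\subsection{Error Correction with Structured Matrices}
Stable error correction over $\R$ requires that no vector in the range be concentrated on a small set~\cite{Kashin,CT,GLR}. For convolutions, the standard estimates of this kind lose several logarithms~\cite{KMR}. The closest multichannel result we know is due to Cherapanamjeri and Nelson~\cite{CN}. It concerns the Walsh--Hadamard analogue of the case $l=1$, and it gives Gaussian-like behavior once $m\gtrsim\log^5n$.

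The closest scalar problem is the selection of a proportion of characters, studied by Bourgain, by Talagrand~\cite{Tal}, and by Gu\'edon, Mendelson, Pajor and Tomczak-Jaegermann~\cite{GMPT}. The recent bounds of Burstein, Iosevich and Krause~\cite{BIK1,BIK2} exclude concentration on sets of density $c/(\log n\log\log n)$. They hold for all bounded orthonormal systems, including the Walsh system, whose many subgroups are known to cause extra logarithmic losses~\cite{BLLMR}. To reach $m/\log n$ we must gain a factor $m$ from the row slices, and we must use that $\Z_n$ is cyclic to avoid the iterated logarithm.

Several ingredients have precedents. Lemma~\ref{lem:descent} is a vector-valued $p$-norm perceptron bound~\cite{GLS}, and descent and online compression are applied to Fourier sampling in~\cite{BIK1,BIK2}. Lemma~\ref{lem:large} counts sets through their additive relations, as Green does~\cite{Green}, and bounds a dimension by a Hilbert--Schmidt norm, as in rank bounds for design matrices~\cite{BDWY}. The sampling in Lemma~\ref{lem:predict} is a form of Maurey's empirical method; see~\cite{HR} for its use scale by scale. Theorem~\ref{thm:barrier} adapts Bourgain's argument for the Walsh system, presented in~\cite[Appendix]{GMPT}.

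\section{Tube-Masked Quantile Tensor Randomized Kaczmarz}\label{sec:method}
We observe
\[
\tB=\tA\tX_\star+\tB_{\mathrm{corr}}+\tN,
\]
where $\tB_{\mathrm{corr}}$ is sparse with entries of arbitrary size and $\tN$ is dense noise, possibly zero.

\begin{definition}
A set $S\subset[m]\times\Z_n$ is \emph{$\beta$-sparse} if it has at most $\beta n$ elements in each tube $\{i\}\times\Z_n$. A function or tensor is $\beta$-sparse if each of its tubes has at most $\beta n$ nonzero entries.
\end{definition}

\begin{definition}
The \emph{robust condition number} $\kappa_{\tA}(\beta)$ is the least $\kappa\in[1,\infty]$ such that $\|f\|\le\kappa\|f1_{S^c}\|$ for all $f\in V$ and all $\beta$-sparse sets $S$.
\end{definition}

Since $V$ is closed under conjugation, it suffices to test real $f$. This number limits every recovery procedure, whatever its running time.

\begin{lemma}[Limit for All Decoders]\label{lem:decoder}
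Suppose that a map $\tB\mapsto\widetilde{\tX}$ satisfies $\|\tA(\widetilde{\tX}-\tX_\star)\|_F\le K\|\tN\|_F$ for all $\tX_\star$, all $\tN$ and all $\beta$-sparse $\tB_{\mathrm{corr}}$, where $K\ge1$. Then $K\ge\kappa_{\tA}(\beta)$.
\end{lemma}
\begin{proof}
Taking all three tensors to be zero shows that $\tA\widetilde{\tX}=0$ when $\tB=0$. For real $f\in V$, a zero column slice can also be written as $f-f1_S-f1_{S^c}$, with corruption $-f1_S$ and noise $-f1_{S^c}$. Hence $\|f\|\le K\|f1_{S^c}\|$.
\end{proof}

Algorithm~\ref{alg} gives a converse. It computes a quantile within each tube of the sampled row slice, so it never forms the full residual. If the iterate is stored in the Fourier domain, a step costs $O(pn(l+\log n))$ operations. Computing $\tA^\dagger$ beforehand costs $O(mln(l+\log n))$.

\begin{algorithm}[h]
\caption{Tube-Masked Quantile Tensor Randomized Kaczmarz (tQTRK)}\label{alg}
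\begin{algorithmic}[1]
\Procedure{tQTRK}{$\tA,\tB,\tX^{(0)}$, quantile level $q$, step size $\alpha$, $K$}
\For{$k=0,1,\dots,K-1$}
\State Draw $i$ uniformly from $[m]$ and form $\tE=\tA_{i::}\tX^{(k)}-\tB_{i::}$
\State In each tube of $\tE$, set the $\lfloor(1-q)n\rfloor$ entries of largest magnitude to zero
\State $\tX^{(k+1)}=\tX^{(k)}-\alpha\,(\tA^\dagger)_{:i:}\,\tE$
\EndFor
\State \Return $\tX^{(K)}$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\subsection{Convergence Analysis of tQTRK}
In this subsection $\tA$ has full rank, $0<\gamma\le1$, and
\begin{equation}\label{eq:params}
\kappa_{\tA}(\gamma)\le\kappa<\infty,\qquad q=1-\gamma/2,\qquad \beta\le\gamma/(12\kappa^4).
\end{equation}

\begin{lemma}[The Masked Residual]\label{lem:mask}
Let $f\in V$, $e$ and $\nu$ be real, with $e$ being $\beta$-sparse. Let $g$ be obtained by masking every tube of $f-e-\nu$ as in Algorithm~\ref{alg}. Then
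\[
\|g\|\le\|f-\nu\|,\qquad \langle g,f\rangle\ge\frac{\|f\|^2}{4\kappa^2}-\frac{9\kappa^2}{4}\|\nu\|^2 .
\]
\end{lemma}
\begin{proof}
Let $S$ be the support of $e$, let $M$ be the masked set, and put $G=(S\cup M)^c$. Then $g=(f-\nu)1_G+g1_S$. We claim that
\[
\|g1_S\|\le\frac1{2\kappa^2}\|(f-\nu)1_{M\setminus S}\|.
\]
This is trivial if $s_0=\lfloor\beta n\rfloor$ is zero. Otherwise each tube has at least $\lfloor\gamma n/2\rfloor-s_0\ge4\kappa^4s_0$ entries in $M\setminus S$. The residual at each of them is at least as large as at any of the at most $s_0$ entries of $S\setminus M$ in that tube. This proves the claim, and the first inequality follows.

Since $S\cup M$ is $\gamma$-sparse, $\|f1_G\|\ge\|f\|/\kappa$. Therefore
\[
\langle g,f\rangle\ge\frac{\|f\|^2}{\kappa^2}-\|\nu\|\|f\|-\frac{(\|f\|+\|\nu\|)\|f\|}{2\kappa^2}\ge\frac{\|f\|^2}{2\kappa^2}-\frac32\|\nu\|\|f\|.
\]
The second inequality now follows from the arithmetic--geometric mean inequality.
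\end{proof}

Let $\lambda\in[1/m,1]$ be such that $\|Pg\|^2\le\lambda\|g\|^2$ for every $g$ supported on one tube. The value $\lambda=1$ is always allowed.

\begin{theorem}[tQTRK Convergence Guarantee]\label{thm:alg}
Assume \eqref{eq:params} and take $\alpha=1/(8\kappa^2\lambda)$. For every $\beta$-sparse $\tB_{\mathrm{corr}}$ and every $\tX^{(0)}$,
\[
\E\|\tA(\tX^{(k)}-\tX_\star)\|_F^2\le\Big(1-\frac1{32\kappa^4\lambda m}\Big)^k\|\tA(\tX^{(0)}-\tX_\star)\|_F^2+20\kappa^4\|\tN\|_F^2 .
\]
\end{theorem}
\begin{proof}
Let $f,e,\nu$ be corresponding column slices of $\tA(\tX^{(k)}-\tX_\star)$, $\tB_{\mathrm{corr}}$ and $\tN$. One step replaces $f$ by $f^+=f-\alpha P(g1_{\{i\}\times\Z_n})$. Averaging over $i$ and applying Lemma~\ref{lem:mask} gives
\[
\E\|f^+\|^2\le\|f\|^2-\frac{2\alpha}m\langle g,f\rangle+\frac{\alpha^2\lambda}m\|g\|^2\le\Big(1-\frac{\alpha}{4\kappa^2m}\Big)\|f\|^2+\frac{5\alpha\kappa^2}m\|\nu\|^2 .
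\]
Sum over the column slices and iterate.
\end{proof}

It remains to decide for which $\beta$ the number $\kappa_{\tA}(\beta)$ is bounded.

\section{Compressing the Spectrum of a Sparse Signal}\label{sec:compress}
We want to show that no sparse $y$ lies close to $V$. A fixed vector lies close to $V_\xi$ with probability $e^{-\Omega(m)}$, so a union bound can afford about $m$ bits per frequency. Naming a frequency takes about $\log n$ bits. We will show that a constant part of the spectral energy of a $\beta$-sparse signal can be described with only $O(\beta\log n+m\sqrt\beta)$ bits per frequency.

Throughout this section, $y:\Z_n\to\C^m$ is $\beta$-sparse with $\|y\|=1$, and $0<\beta\le\beta_0$ for a small absolute constant $\beta_0$. Write $x_\xi=\widehat y(\xi)$. Cauchy--Schwarz in each tube gives $|x_\xi|\le\sqrt\beta$. For $0\le j\le J=\lceil\log_2n\rceil$, define the levels
\[
a_j=2^{-j}\sqrt\beta,\qquad K_j=\{\xi:\ a_j/2<|x_\xi|\le a_j\},\qquad U_j=K_0\cup\dots\cup K_j .
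\]
By Parseval's identity and summation of geometric series,
\begin{equation}\label{eq:levels}
\sum_ja_j^2|K_j|\le4,\qquad \sum_ja_j^2|U_j|\le6,\qquad \sum_ja_j\sum_{\xi\in U_j}|x_\xi|\le4,\qquad\sum_{\xi\notin U_J}|x_\xi|^2\le\beta .
\end{equation}
We also set $r=2\lceil\log(1/\beta)\rceil$ and $\Delta=\beta\log n+m\sqrt\beta$.

\begin{definition}[Descriptions]
A \emph{description} of an object at level $j$ is a binary string from which a fixed decoding rule produces that object. The rule may depend on $j,m,n,\beta$ and on an accuracy parameter $\delta$, but not on $y$ or $\tA$. It need not be efficient. The \emph{cost} of a sequence of descriptions of lengths $H_j$ is $\sum_ja_j^2H_j$.
\end{definition}

We make strings self-delimiting, which increases their length by at most a constant factor and an additive constant. Two facts will be used without comment. An extra $O(m+\log n)$ bits at every level cost $O(\Delta)$. Including at each level the descriptions from all earlier levels multiplies the cost by at most $4/3$.

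\subsection{Describing Values on a Given Set}
Fix a $\frac12$-net $\mathcal U$ of the unit sphere of $\C^m$ with $|\mathcal U|\le25^m$.

\begin{lemma}[Descent]\label{lem:descent}
Let $0<\delta\le\frac12$ and let $\Gamma_0,\dots,\Gamma_J\subset\Z_n$ be arbitrary. At each level $j$ there is a multiset of $N_j$ \emph{moves} in $\Gamma_j\times\mathcal U$ such that the following hold.
\begin{enumerate}[(a)]
\item $\sum_ja_j^2N_j\lesssim r\beta/\delta^2$.
\item The multisets at levels $0,\dots,j$ determine, by a fixed rule, a map $z_j:\Z_n\to\C^m$ with $|z_j(\xi)-x_\xi|\le\delta a_j$ for all $\xi\in\Gamma_j$.
\item Each point in the support of $z_j$ is a signed sum of $r-1$ frequencies of those moves, with repetition allowed.
\end{enumerate}
\end{lemma}
\begin{proof}
For $G:\Z_n\to\C^m$ let $\|G\|_*^2=\sum_i\|G_i\|_r^2$. The gradient of $\frac12\|G\|_*^2$ is $Z(G)$, where $Z(G)_i=\|G_i\|_r^{2-r}|G_i|^{r-2}G_i$, and $Z(G)_i=0$ if $G_i=0$. Differentiating twice and applying H\"older's inequality gives the usual smoothness bound
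\[
\tfrac12\|G+G'\|_*^2\le\tfrac12\|G\|_*^2+\re\langle Z(G),G'\rangle+\tfrac{r-1}2\|G'\|_*^2 .
\]
By sparsity, $|\langle y,G\rangle|\le\beta^{1/2-1/r}\|G\|_*\le\sqrt{e\beta}\,\|G\|_*$. Hence $\Psi(G)=\frac12\|G\|_*^2-\re\langle y,G\rangle$ is at least $-e\beta/2$.

Start from $G=0$ and treat the levels in order. At level $j$, suppose that some $\xi\in\Gamma_j$ has $|x_\xi-\widehat{Z(G)}(\xi)|>\delta a_j$. Choose $u\in\mathcal U$ with $\re\langle x_\xi-\widehat{Z(G)}(\xi),u\rangle\ge\delta a_j/2$, record the move $(\xi,u)$, and add $\frac{\delta a_j}{2r}ue_\xi$ to $G$. Since $\|ue_\xi\|_*=1$, this lowers $\Psi$ by at least $\delta^2a_j^2/(8r)$. So the process stops at each level, and (a) holds.

Let $z_j=\widehat{Z(G)}$ at the end of level $j$. This gives (b), since $G$ does not depend on the order of the moves. Part (c) holds because $Z(G)_i$ is a multiple of $G_i^{r/2}\,\overline{G_i}^{\,r/2-1}$.
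\end{proof}

With $\Gamma_j=\Z_n$, listing the moves costs about $r\beta(m+\log n)$. The term $r\beta\log n$ is too large by the factor $r$. We remove this factor by first describing small sets $\Gamma_j$, inside which a frequency is much cheaper to name. This is needed only when
\begin{equation}\label{eq:regime}
m\le\log n,\qquad \beta\ge(\log n)^{-4},\qquad n\ge n_0,
\end{equation}
where $n_0$ is a large absolute constant. We assume \eqref{eq:regime} in the next two subsections. In particular, $r\lesssim\log\log n$. Let $j_0$ be the last level with $a_j\ge(\log n)^{-20}$.

\subsection{Locating the Large Coefficients}
The large coefficients split into a part with many additive relations, which has a short description, and a part that cannot concentrate.

\begin{lemma}[Large Coefficients]\label{lem:large}
There are sets $\Gamma_0,\dots,\Gamma_{j_0}$ with $|\Gamma_j|\le\exp(C(\log\log n)^2)$ and with descriptions of cost $O(\Delta)$, such that every scalar function $f$ with spectrum in $\Lambda=\bigcup_{j\le j_0}(K_j\setminus\Gamma_j)$ satisfies
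\[
\|f\|_4^4\le\frac{\|f\|^4}{50\beta}.
\]
\end{lemma}
\begin{proof}
\emph{Step 1: the construction.} Apply Lemma~\ref{lem:descent} with $\delta=\frac12$ and with all sets equal to $\Z_n$. Fix $j\le j_0$, and let $h_1,\dots,h_N$ be the frequencies of the moves up to level $j$. These frequencies will not be part of the description. By part (a), the numbers $N=N(j)$ satisfy $\sum_ja_j^2N(j)\lesssim r\beta$, and so $N\lesssim(\log n)^{40}$.

Define $\phi:\Z^N\to\Z_n$ by $\phi(u)=\sum_su_sh_s$. For $\xi\in U_j$ we have $z_j(\xi)\ne0$, so by part (c) we can fix $u_\xi\in\Z^N$ with $\phi(u_\xi)=\xi$ and $|u_\xi|_1\le r$. Let
\[
\mathcal R=\{u\in\Z^N:\ |u|_1\le4r,\ \phi(u)=0\}.
\]
For $A\subset U_j$, let $W(A)$ be the real span of $\mathcal R\cup\{u_\xi:\xi\in A\}$, and let $\rk A=\dim W(A)-\dim W(\emptyset)$. Put $d=1/(450\beta)$ and choose $A_j\subset U_j$ to maximize $|A|-d\rk A$. Comparison with $\emptyset$ and with supersets gives
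\begin{equation}\label{eq:rank}
\rk A_j\le\frac{|U_j|}d,\qquad \rk(A_j\cup B')-\rk A_j\ge\frac{|B'|}d\quad\text{for all }B'\subset U_j\setminus A_j .
\end{equation}
Let $L=W(A_j)\cap\Z^N$ and $\Gamma_j=\phi(\{u\in L:|u|_1\le r\})$. Then $A_j\subset\Gamma_j$ and $|\Gamma_j|\le(2N+1)^r$, which is the required size bound.

\emph{Step 2: the description.} Choose a basis of $W(A_j)$ consisting of elements of $\mathcal R$ and of $\rk A_j$ vectors $u_\xi$. Recording $N$ and this basis takes $O(1+Nr\log(2N+1))$ bits. The values of $\phi$ on the basis take $O(\rk A_j\cdot\log n)$ further bits, because $\phi$ vanishes on $\mathcal R$.

The basis generates a sublattice $L'\subset L$. By Hadamard's inequality, and since $L$ has covolume at least one, its index is at most $(4r)^N$. Two homomorphisms $L\to\Z_n$ that agree on $L'$ differ by a homomorphism $L/L'\to\Z_n$. Because $\Z_n$ is cyclic, it embeds in the circle, so there are at most $|L/L'|$ of these. Thus $O(N\log(4r))$ more bits determine $\phi$ on $L$, and hence determine $\Gamma_j$. By \eqref{eq:levels} and \eqref{eq:rank}, the total cost is
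\[
O\big(r^2\beta\log\log n+\beta\log n\big)=O(\Delta).
\]

\emph{Step 3: the fourth moment.} Assume $\Lambda\ne\emptyset$. Let $\Theta$ be the maximum of $\|\sum_{\xi\in\Lambda}b_\xi e_\xi\|_4^4$ over unit vectors $b$. Expanding the fourth power shows that a maximizer can be taken nonnegative. Fix one, extend it by zero to $\Z_n$, and let $B$ be its support. The Lagrange condition is
\begin{equation}\label{eq:EL}
\Theta\,b_\xi=\sum_{\xi_1+\xi_2-\xi_3=\xi}b_{\xi_1}b_{\xi_2}b_{\xi_3}\qquad(\xi\in B).
\end{equation}
Let $j$ be the last level that meets $B$, and use the objects of Step 1 at that level. Then $B\subset U_j$, and $B'=B\setminus A_j$ contains the nonempty set $B\cap K_j$.

For a linear functional $\ell$ on $\R^N$ that vanishes on $W(A_j)$, put $g_\xi=\ell(u_\xi)b_\xi$ for $\xi\in B$. These vectors $g$ are supported on $B'$. By \eqref{eq:rank}, they form a space of dimension at least $|B'|/d$. If $\xi_1+\xi_2-\xi_3=\xi$ with all four points in $B$, then $u_{\xi_1}+u_{\xi_2}-u_{\xi_3}-u_\xi\in\mathcal R$, so
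\[
\ell(u_\xi)=\ell(u_{\xi_1})+\ell(u_{\xi_2})-\ell(u_{\xi_3}).
\]
Multiplying \eqref{eq:EL} by $\ell(u_\xi)$ therefore gives
\[
\Theta\,g_\xi=\sum_{\xi'\in B'}\big(2\rho_-(\xi-\xi')-\rho_+(\xi+\xi')\big)g_{\xi'},\qquad\text{where }\ \rho_\pm(h)=\sum_{\xi_1\pm\xi_2=h}b_{\xi_1}b_{\xi_2}.
\]
The real symmetric $B'\times B'$ matrix in this equation thus has the eigenvalue $\Theta$ with multiplicity at least $|B'|/d$. Since $\sum_h\rho_\pm(h)^2=\Theta$, each of its rows has norm at most $3\sqrt\Theta$. Its squared Hilbert--Schmidt norm is then at least $\Theta^2|B'|/d$ and at most $9\Theta|B'|$. Hence $\Theta\le9d=1/(50\beta)$.
\end{proof}

\subsection{Locating the Small Coefficients}
The small coefficients are too numerous for their relations to be listed. We will instead predict their positions from a sample of relative size $O(\beta)$, by applying a nonlinear map to the sample.

Let $\sigma_i$ be the least positive integer multiple of $m^{-1/2}$ with $\sigma_i\ge\|y_i\|$. Then $\sum_i\sigma_i^2\le4$. The integers $\sqrt m\,\sigma_i$ have sum at most $2m$, so they can be recorded in $O(m)$ bits. For $F:\Z_n\to\C^m$ define
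\[
w(F)_i=v\big(\sqrt\beta F_i/\sigma_i\big),\qquad v(z)=1-e^{-|z|^2}.
\]
The function $v$ is $1$-Lipschitz, and $0\le v(z)\le\min\{1,|z|^2\}$. For $j\le j_0$ put $R_j=\Gamma_j\cap K_j$, with $\Gamma_j$ from Lemma~\ref{lem:large}.

\begin{lemma}[Many Frequencies Are Predictable]\label{lem:select}
There are numbers $\theta_\xi\in[0,1]$ and sets $R_j\subset K_j$ for $j_0<j\le J$ such that $\sum_{j=0}^Ja_j^2|R_j|\ge10^{-3}$, and such that the functions $F^{(j)}=\sum_{\xi\in U_j}\theta_\xi x_\xi e_\xi$ and $T_j=w(F^{(j)})F^{(j)}$ satisfy
\[
|\widehat{T_j}(\xi)|\ge a_j/200\qquad(j>j_0,\ \xi\in R_j).
\]
\end{lemma}
\begin{proof}
Let $\psi(u)=u-1+e^{-u}$, and define
\[
\Phi(F)=\sum_i\frac{\sigma_i^2}\beta\avg_t\psi\big(\beta|F_i(t)|^2/\sigma_i^2\big).
\]
The derivative of $\Phi$ at $F$ in the direction $G$ is $2\re\langle w(F)F,G\rangle$. So $\Phi$ is $2$-Lipschitz on the unit ball. The function $\psi$ is convex, and $s\mapsto s\psi(u/s)$ is nonincreasing. Applying Jensen's inequality on the support of each tube, and then over the tubes, gives
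\[
\Phi(y)\ge\sum_i\sigma_i^2\psi\big(\|y_i\|^2/\sigma_i^2\big)\ge4\psi(1/4)>0.11 .
\]

On $U_{j_0}$, let $\theta$ be the indicator function of $\Lambda$. Since $\psi(u)\le u^2/2$, Lemma~\ref{lem:large} gives $\Phi(F^{(j_0)})\le0.01$. For $j=j_0+1,\dots,J$ in turn, choose $(\theta_\xi)_{\xi\in K_j}\in[0,1]^{K_j}$ to minimize
\[
\Phi(F^{(j)})-\frac1{50}\sum_{\xi\in K_j}\theta_\xi|x_\xi|^2,
\]
and let $R_j=\{\xi\in K_j:\theta_\xi<1\}$. For $\xi\in R_j$ the partial derivative in $\theta_\xi$ is nonnegative. That is, $2\re\langle\widehat{T_j}(\xi),x_\xi\rangle\ge|x_\xi|^2/50$, which gives the lower bound on $|\widehat{T_j}(\xi)|$.

Comparing each minimizer with the zero vector and summing over the levels gives $\Phi(F^{(J)})\le0.03$. Hence $\|y-F^{(J)}\|\ge0.04$. On the other hand, $\|y-F^{(J)}\|^2\le\sum_ja_j^2|R_j|+\beta$ by \eqref{eq:levels}. This proves the lemma when $\beta_0\le6\cdot10^{-4}$.
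\end{proof}

The next lemma shows that sampling noise does not create large Fourier coefficients in $w$.

\begin{lemma}[Sampling Noise Is Flat]\label{lem:flat}
Let $X:\Z_n\to\C$ satisfy $\|X\|^2\le\beta$. Let $\zeta=\sum_\xi\zeta_\xi e_\xi$, where the $\zeta_\xi$ are independent and centered, $|\zeta_\xi|\le b$, and $\nu=\sum_\xi\E|\zeta_\xi|^2\le1$. Then $W=v(X+\zeta)$ satisfies
\[
\PP\Big(\max_{h\ne0}|\widehat W(h)|>2\beta\Big)\lesssim b/\beta^4 .
\]
\end{lemma}
\begin{proof}
Let $g$ be a circular complex Gaussian with $\E|g|^2=\nu$, and put
\[
\tilde v(z)=\E\,v(z+g)=1-(1+\nu)^{-1}e^{-|z|^2/(1+\nu)}.
\]
Since $0\le\tilde v(z)-\tilde v(0)\le|z|^2$, the Fourier coefficients of $\tilde v(X)$ at $h\ne0$ have modulus at most $\beta$. Let $\chi=W-\tilde v(X)$. By Markov's inequality, it suffices to show that
\begin{equation}\label{eq:U2}
\E\sum_h|\widehat\chi(h)|^4=\avg_{t_1+t_2=t_3+t_4}\E\prod_{s=1}^4\chi(t_s)\lesssim b .
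\end{equation}

Fix $t_1,\dots,t_4$. The product is a function of $(\zeta(t_s))_{s\le4}\in\R^8$ whose derivatives up to order three are bounded by an absolute constant. Replace this vector by a Gaussian vector with the same covariance. By Lindeberg's argument, which replaces one summand at a time and uses Taylor's formula, the expectation changes by $O(\sum_\xi\E|\zeta_\xi|^3)=O(b)$.

Next replace the Gaussian vector by four independent copies of $g$. The expectation becomes zero. By Gaussian interpolation, the change is at most a constant times the largest difference between entries of the two covariance matrices. This difference is controlled by the moduli of
\[
\E\,\zeta(t_s)\overline{\zeta(t_{s'})}=\sum_\xi\E|\zeta_\xi|^2\,e_\xi(t_s-t_{s'})\quad(s\ne s'),\qquad
\E\,\zeta(t_s)\zeta(t_{s'})=\sum_\xi\E\zeta_\xi^2\;e_\xi(t_s+t_{s'})\quad(\text{all }s,s').
\]
In the average in \eqref{eq:U2}, any two of the $t_s$ are independent and uniform. So for $s\ne s'$, Parseval's identity bounds the mean square of either expression by $\sum_\xi(\E|\zeta_\xi|^2)^2\le b^2$. For $s=s'$ the bound is $2b^2$, because $\xi\mapsto2\xi$ is at most two-to-one on $\Z_n$. This proves \eqref{eq:U2}.
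\end{proof}

\begin{lemma}[Prediction from a Sample]\label{lem:predict}
There are sets $\Gamma_j$ for $j_0<j\le J$, with $|\Gamma_j|\lesssim(\beta a_j)^{-2}$ and with descriptions of cost $O(\Delta)$, such that $\sum_{j=0}^Ja_j^2|\Gamma_j\cap K_j|\ge c_0$, where $c_0=10^{-6}$.
\end{lemma}
\begin{proof}
We construct the sets at random. Let $D\ge2400$ be an absolute constant to be chosen, and take $\beta_0\le1/D$. Fix $j>j_0$, and write $a=a_j$, $F=F^{(j)}$ and $\mu_j=a\sum_{\xi\in U_j}|x_\xi|$.

\emph{Step 1: the sample.} For $\xi\in U_j$ let $\pi_\xi=\min\{1,D\beta|x_\xi|/a\}$, and note that $\pi_\xi\ge D\beta/2$. Define independent vectors $Y_\xi$ as follows. With probability $1-\pi_\xi$, set $Y_\xi=0$. Otherwise take $\widehat F(\xi)/\pi_\xi$ and round each of its $2m$ real coordinates, randomly and without bias, to an adjacent multiple of $a/\sqrt m$. The rounding error has norm at most $\sqrt2a$ and mean square at most $a^2/2$. Hence $Z_\xi=Y_\xi-\widehat F(\xi)$ is centered, and
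\begin{equation}\label{eq:sample}
|Y_\xi|\le\frac{5|x_\xi|}\beta,\qquad|Z_\xi|\le\frac{3a}{D\beta},\qquad\sum_\xi\E|Z_\xi|^2\le\frac{2\mu_j}{D\beta}.
\end{equation}
In a single tube $i$, using $a^2|U_j|\le4$ and $\sigma_i^2\ge1/m$, we have
\begin{equation}\label{eq:nu}
\nu_i:=\frac\beta{\sigma_i^2}\sum_\xi\E|Z_{\xi,i}|^2\le\frac\beta{\sigma_i^2}\Big(\frac{2\|y_i\|^2}{D\beta}+\frac{a^2|U_j|}{2m}\Big)\le\frac4D .
\end{equation}
Let $F'$ and $F''$ be independent copies of $\sum_\xi Y_\xi e_\xi$. Put $\bar w=\avg_tw(F')(t)$ and $w^\circ=w(F')-\bar w$, and define
\[
\Gamma_j=\big\{\xi:\ |\widehat{w^\circ F''}(\xi)|\ge a/800\big\}.
\]
The components of $w^\circ$ are bounded by one, and $\|F''\|\le5/\beta$. So Parseval's identity gives $|\Gamma_j|\lesssim(\beta a)^{-2}$.

\emph{Step 2: the cost.} The set $\Gamma_j$ is determined by $F'$, $F''$ and the $\sigma_i$. By a volume count of lattice points, a nonzero $Y_\xi$ and its frequency take $O\big(\log n+m\log(5|x_\xi|/(\beta a))\big)$ bits. The expected cost over all levels is therefore at most a constant times
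\[
\Delta+D\beta\sum_{\xi\in U_J}|x_\xi|\sum_{j:\,a_j<2|x_\xi|}a_j\Big(\log n+m\log\frac{5|x_\xi|}{\beta a_j}\Big)\lesssim\Delta+D\beta(\log n+mr)\lesssim D\Delta .
\]

\emph{Step 3: the conditional mean.} Given $F'$, the mean of $\widehat{w^\circ F''}(\xi)$ is $M_\xi=\widehat{w^\circ F}(\xi)$. Let $R_j'=\{\xi\in R_j:|M_\xi|<a/400\}$. We have
\[
w^\circ F-T_j=(w(F')-w(F))F-\bar wF .
\]
For every $t$, $\E|F_i'(t)-F_i(t)|^2=\sum_\xi\E|Z_{\xi,i}|^2$. Since $v$ is $1$-Lipschitz and $\|F_i\|\le\sigma_i$, it follows from \eqref{eq:sample} that
\[
\E\|(w(F')-w(F))F\|^2\le\sum_i\|F_i\|^2\nu_i\le2\mu_j/D .
\]
Also, by \eqref{eq:nu},
\[
\E\bar w_i^2\le\E\bar w_i\le\beta\,\E\|F_i'\|^2/\sigma_i^2\le\beta+\nu_i\le5/D .
\]
By Lemma~\ref{lem:select}, $|M_\xi-\widehat{T_j}(\xi)|\ge a/400$ on $R_j'$. Parseval's identity and \eqref{eq:levels} now give
\[
\sum_{j>j_0}a_j^2\,\E|R_j'|\le2\cdot400^2\sum_{j>j_0}\Big(\frac{2\mu_j}D+\frac5D\sum_{\xi\in K_j}|x_\xi|^2\Big)\le\frac{26\cdot400^2}D .
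\]
Fix $D$ so that the right side is at most $1/4000$.

\emph{Step 4: anticoncentration.} Apply Lemma~\ref{lem:flat} in each tube, with $X=\sqrt\beta F_i/\sigma_i$, $\zeta_\xi=\sqrt\beta Z_{\xi,i}/\sigma_i$ and $b=3a\sqrt{m/\beta}$. By \eqref{eq:regime} and $a<(\log n)^{-20}$, the event
\[
\mathcal F=\Big\{\max_{i,h}|\widehat{w_i^\circ}(h)|\le2\beta\Big\}
\]
fails with probability $O(am^{3/2}\beta^{-9/2})=O((\log n)^{-1/2})$. This is at most $\frac12$ when $n_0$ is large.

Condition on an $F'$ for which $\mathcal F$ holds, and let $\xi\in R_j\setminus R_j'$. Then
\[
\Omega:=\widehat{w^\circ F''}(\xi)=M_\xi+\sum_{\xi'}\widehat{w^\circ}(\xi-\xi')Z''_{\xi'},
\]
where $Z''_{\xi'}$ are the sampling errors of $F''$. The terms of the sum are independent and centered, with norms at most $6a/D\le|M_\xi|$. If $s^2$ is their total variance, the fourth moment of the norm of their sum is at most $3s^4+|M_\xi|^2s^2$. Hence
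\[
\E|\Omega|^2=|M_\xi|^2+s^2,\qquad\E|\Omega|^4\le8|M_\xi|^4+8(3s^4+|M_\xi|^2s^2)\le24(\E|\Omega|^2)^2 .
\]
By the Paley--Zygmund inequality, $|\Omega|\ge|M_\xi|/2$ with probability at least $(3/4)^2/24>1/50$. In that case $\xi\in\Gamma_j$.

\emph{Step 5: choosing an outcome.} Step 4 gives $\E|\Gamma_j\cap K_j|\ge\frac1{50}\big(\frac12|R_j|-\E|R_j'|\big)$ for $j>j_0$, while $\Gamma_j\cap K_j=R_j$ for $j\le j_0$. So $\Sigma=\sum_{j=0}^Ja_j^2|\Gamma_j\cap K_j|$ satisfies
\[
\E\Sigma\ge\frac1{50}\Big(\frac1{2000}-\frac1{4000}\Big)\ge2c_0 .
\]
Let $\mathcal C$ be the cost. By Step 2, $\E\mathcal C\le C\Delta$. Thus some outcome has $\Sigma-c_0\mathcal C/(C\Delta)\ge c_0$. For this outcome $\Sigma\ge c_0$, and $\mathcal C\lesssim\Delta$ because $\Sigma\le4$.
\end{proof}

\subsection{The Compression Theorem}
We now combine the lemmas, and we no longer assume \eqref{eq:regime}.

\begin{theorem}[Compression]\label{thm:compress}
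Let $0<\beta\le\beta_0$ and $0<\delta\le\frac12$. There are decoding rules such that, for every $\beta$-sparse $y$ with $\|y\|=1$, there are sets $\Gamma_j\subset\Z_n$ and maps $z_j:\Z_n\to\C^m$, $0\le j\le J$, with the following properties.
\begin{enumerate}[(a)]
\item $\sum_ja_j^2|\Gamma_j\cap K_j|\ge c_0$.
\item $|z_j(\xi)-\widehat y(\xi)|\le\delta a_j$ for all $\xi\in\Gamma_j$.
\item The pairs $(\Gamma_j,z_j)$ have descriptions of cost at most $C\delta^{-2}(\beta\log n+m\sqrt\beta)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Suppose that \eqref{eq:regime} fails. Then $\log n\lesssim m$ or $\log n\le\beta^{-1/4}$. Take $\Gamma_j=\Z_n$, so that (a) follows from \eqref{eq:levels}. Listing the moves of Lemma~\ref{lem:descent} costs $O(\delta^{-2}r\beta(m+\log n))=O(\delta^{-2}m\sqrt\beta)$.

Suppose that \eqref{eq:regime} holds. Take the sets of Lemmas~\ref{lem:large} and~\ref{lem:predict}. They satisfy (a) and have cost $O(\Delta)$. Moreover $|\Gamma_j|\le Q/a_j^2$, where $Q=\exp(C(\log\log n)^2)$. Apply Lemma~\ref{lem:descent} to these sets. There are at most $(e(1+M/N))^N$ multisets of size $N\ge1$ in a set of size $M$. For $M\le25^mQ/a_j^2$ we have
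\[
1+\frac MN\le\frac{25^mQ}\beta\Big(1+\frac\beta{a_j^2N}\Big).
\]
So, once $\Gamma_j$ is known, the moves at level $j$ take $O\big(N_j(m+\log Q+r)+\beta/a_j^2\big)$ bits. Their cost is
\[
O\big(\delta^{-2}r\beta(m+\log Q+r)+(J+1)\beta\big)=O(\delta^{-2}\Delta),
\]
because $r\beta\lesssim\sqrt\beta$ and $r(\log Q+r)\lesssim(\log\log n)^3\lesssim\log n$.
\end{proof}

\section{The Capacity of Gaussian Systems}\label{sec:capacity}
In this section $\tA$ is Gaussian and $1\le l\le(1-\eta)m$, where $0<\eta<1$.

\begin{lemma}[Fixed Vectors Avoid the Range]\label{lem:smallball}
There is $\tau=\tau(\eta)\in(0,1]$ with the following property. Fix $B\subset\Z_n$, nonzero vectors $z(\xi)\in\C^m$ for $\xi\in B$, and $h>0$. With probability at least $1-e^{-h}$, at least $|B|/4-h/m$ frequencies $\xi\in B$ satisfy $\dist(z(\xi),V_\xi)>\tau|z(\xi)|$.
\end{lemma}
\begin{proof}
The projection of a unit vector onto a uniformly random $k$-dimensional subspace of $\R^N$ has squared length at most $t<k/N$ with probability at most $(etN/k)^{k/2}$~\cite[Lemma 2.2]{DG}. For $\xi\ne-\xi$, unitary invariance lets us apply this to $V_\xi^\perp$ with $(k,N)=(2(m-l),2m)$. For $\xi=-\xi$, apply it with $(k,N)=(m-l,m)$ to the larger of the real and imaginary parts of $z(\xi)$. In both cases,
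\[
\PP\big(\dist(z(\xi),V_\xi)\le\tau|z(\xi)|\big)\le(2e\tau^2/\eta)^{\eta m/2}\le e^{-2m}
\]
when $\tau$ is small enough in terms of $\eta$.

Choose $B'\subset B$ with $|B'|\ge|B|/2$ on which the $V_\xi$ are independent. The number $Y$ of failures in $B'$ satisfies $\E e^{mY}\le(1+e^{-m})^{|B'|}\le e^{m|B'|/2}$. By Markov's inequality, $Y\le|B'|/2+h/m$ with probability at least $1-e^{-h}$.
\end{proof}

\begin{theorem}[Corruption Capacity]\label{thm:capacity}
For each $\eta\in(0,1)$ there are $c_\eta,C_\eta>0$ such that the following hold for all $n\ge2$, all $1\le l\le(1-\eta)m$ and Gaussian $\tA\in\R^{m\times l\times n}$.
\begin{enumerate}[(a)]
\item With probability at least $1-e^{-m}/n$,
\[
\kappa_{\tA}\Big(c_\eta\min\Big\{1,\frac m{\log n}\Big\}\Big)\le C_\eta .
\]
\item For each $0<\beta\le1$, with probability at least $1-\exp(-\sqrt n/\log n)$,
\[
\kappa_{\tA}(\beta)\ge\frac1{14}\exp\bigg(\frac16\sqrt{\frac{\beta\log n}m}\bigg).
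\]
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let $\beta=c_\eta\min\{1,m/\log n\}$ with $c_\eta\le\beta_0$, and let $\delta=\tau/8$. Use the decoding rules of Theorem~\ref{thm:compress}. For each level $j$ and each string of length $H$ that decodes to a pair $(\Gamma,z)$, apply Lemma~\ref{lem:smallball} with
\[
B=\{\xi\in\Gamma:|z(\xi)|\ge a_j/4\},\qquad h=H+j+m+\log n+2 .
\]
The total failure probability is at most $n^{-1}e^{-m}\sum_{j,H\ge0}2^He^{-H-j-2}\le e^{-m}/n$. Assume that no failure occurs.

Let $y$ be any $\beta$-sparse function with $\|y\|=1$. Take $(\Gamma_j,z_j)$ from Theorem~\ref{thm:compress}, with description lengths $H_j$, and put $d_\xi=\dist(\widehat y(\xi),V_\xi)$. At level $j$ the set $B$ contains $\Gamma_j\cap K_j$. Every frequency counted by Lemma~\ref{lem:smallball} has $d_\xi>\tau a_j/4-\delta a_j=\tau a_j/8$. Therefore
\begin{align*}
\frac43\cdot\frac{64}{\tau^2}\sum_\xi d_\xi^2&\ge\sum_ja_j^2\,\big|\{\xi:d_\xi>\tau a_j/8\}\big|\\
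&\ge\sum_ja_j^2\Big(\frac{|\Gamma_j\cap K_j|}4-\frac{H_j+j+m+\log n+2}m\Big)\ge\frac{c_0}4-\frac C{\tau^2}\Big(\frac{\beta\log n}m+\sqrt\beta\Big).
\end{align*}
For $c_\eta$ small enough, the right side is at least $c_0/8$. Since $\sum_\xi d_\xi^2=\dist(y,V)^2$, we conclude that $\dist(y,V)\ge c\tau\|y\|$ for every $\beta$-sparse $y$. For $f\in V$ and $\beta$-sparse $S$, this gives
\[
\|f1_{S^c}\|\ge\dist(f1_S,V)\ge c\tau\|f1_S\|,
\]
and (a) follows.

(b) Let $s=\lfloor\sqrt{\beta\log n/(14m)}\rfloor$. Since $\log2/\sqrt{14}>1/6$, it suffices to show that $\kappa_{\tA}(\beta)\ge2^s/7$. We may assume $s\ge1$. As $m\ge2$, this forces $\log n\ge28$ and $\beta n\ge6$. Put $L=\lceil4/\beta\rceil\le5/\beta$ and $\varepsilon=2^{-s}$, and let $u$ be the first coordinate vector of $\C^m$.

For $0<\xi<n/2$, the variable $\dist(u,V_\xi)^2$ has the $\mathrm{Beta}(m-l,l)$ law. This is the law of the $(m-l)$th smallest of $m-1$ independent uniform variables, so $\PP(\dist(u,V_\xi)\le\varepsilon)\ge\varepsilon^{2m}$. This event thus holds throughout a given block of $sL$ consecutive frequencies with probability at least
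\[
\varepsilon^{2msL}\ge e^{-7ms^2/\beta}\ge n^{-1/2}.
\]
Since $sL\le(\log n)/5$, the interval $(0,n/2)$ contains at least $n/\log n$ disjoint blocks. With the stated probability, the event holds throughout one of them, say the block that starts at $\xi_0$.

The function $\varphi=e_{\xi_0}\big(L^{-1}\sum_{h=0}^{L-1}e_h\big)^s$ has its spectrum in that block. Its coefficients sum to one, so $\|\varphi\|^2\ge1/(sL)$. Also $|\varphi(t)|\le(n/(2L|t|))^s$ for $0<|t|\le n/2$. Let $t_0=\lfloor(\beta n-1)/2\rfloor\ge\beta n/4$ and $I=[-t_0,t_0]$. Then
\[
\|\varphi1_{I^c}\|^2\le\frac{2t_0}{n(2s-1)}\Big(\frac n{2Lt_0}\Big)^{2s}\le\frac{\beta\varepsilon^2}s\le5\varepsilon^2\|\varphi\|^2 .
\]
The function $f=P(\varphi u)\in V$ satisfies $\|f-\varphi u\|\le\varepsilon\|\varphi\|$. Testing it on the $\beta$-sparse set $\{1\}\times I$ gives
\[
\kappa_{\tA}(\beta)\ge\frac{1-\varepsilon}{(1+\sqrt5)\varepsilon}\ge\frac{2^s}7 .\qedhere
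\]
\end{proof}

Applying Theorem~\ref{thm:alg} with $\gamma=c_\eta\min\{1,m/\log n\}$, $\kappa=C_\eta$ and $\lambda=1$ gives the following guarantee.

\begin{corollary}[tQTRK Attains the Capacity]\label{cor:main}
There are $c'_\eta,C'_\eta>0$ such that the following holds with probability at least $1-e^{-m}/n$ over $\tA$. Run tQTRK with $q=1-\frac12c_\eta\min\{1,m/\log n\}$ and $\alpha=1/(8C_\eta^2)$. Then, simultaneously for all $p$, $\tX_\star$, $\tX^{(0)}$, $\tN$ and all corruptions that affect at most a fraction $c_\eta'\min\{1,m/\log n\}$ of each tube,
\[
\E\|\tA(\tX^{(k)}-\tX_\star)\|_F^2\le\Big(1-\frac{c_\eta'}m\Big)^k\|\tA(\tX^{(0)}-\tX_\star)\|_F^2+C_\eta'\|\tN\|_F^2 .
\]
\end{corollary}

When $\tN=0$, the iterates thus converge linearly to $\tX_\star$, even if every tube of $\tB$ contains corruptions. Conversely, fix $K\ge2$. By Lemma~\ref{lem:decoder} and Theorem~\ref{thm:capacity}(b), with high probability no decoder with noise amplification $K$ tolerates a fraction larger than $C(\log K)^2m/\log n$.

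\begin{remark}
In~\cite{QTRK}, $\beta$ denotes the overall proportion of corrupted entries. That proportion must at least be limited column by column, since one column slice is only a fraction $1/p$ of $\tB$. When $m\le\log n$, any fraction $c_\eta'/\log n$ of a column slice, placed arbitrarily, is covered by Corollary~\ref{cor:main}. The bad set in Theorem~\ref{thm:capacity}(b) lies in a single tube, so it is at most a fraction $\beta/m$ of a column slice. Hence, for $m=o(\log n)$, the stably correctable proportion of a column slice has order exactly $1/\log n$, independently of $m$.
\end{remark}

\section{A Barrier for All Tensors}\label{sec:barrier}
Theorem~\ref{thm:capacity}(b) uses a rare event in a random tensor. A pigeonhole argument shows that a similar configuration occurs in every tensor.

\begin{theorem}[Few Row Slices Never Suffice]\label{thm:barrier}
Let $\tA\in\R^{m\times l\times n}$ have full rank, let $\kappa\ge2$, and let $0<\beta\le1$. If $\kappa_{\tA}(\beta)\le\kappa$, then
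\[
\beta\le C\kappa^2\Big(\frac{m\log\kappa}{\log n}\Big)^{3/10}.
\]
\end{theorem}
\begin{proof}
Choose unit vectors $v_\xi\in V_\xi$, and let $\varepsilon=1/(4\kappa)$ and $\rho=(12\kappa)^{-2m}$. The unit sphere of $\C^m$ has an $\varepsilon$-net of size at most $1/\rho$. So there are a unit vector $u$ and a set $\Lambda_0$ with $|\Lambda_0|\ge\rho n$ such that $|v_\xi-u|\le\varepsilon$ for $\xi\in\Lambda_0$. Let $s\ge0$ be the largest integer with $2^s\log(2/\rho)\le\frac12\log n$. If there is none, the theorem is trivial.

We construct $h_1,\dots,h_s$ and sets $\Lambda_{i+1}=\Lambda_i\cap(\Lambda_i-h_{i+1})$ such that
\[
|\Lambda_i|\ge2n(\rho/2)^{2^i}\ge2\sqrt n\ge2\cdot3^i\qquad(0\le i\le s).
\]
The last two inequalities follow from the choice of $s$. Given $\Lambda_i$, we have $\sum_h|\Lambda_i\cap(\Lambda_i-h)|=|\Lambda_i|^2$. The at most $3^i$ combinations of $h_1,\dots,h_i$ with coefficients in $\{0,\pm1\}$ contribute at most half of this sum. So some other $h_{i+1}$ gives $|\Lambda_{i+1}|\ge|\Lambda_i|^2/(2n)$, as required.

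Fix $\xi_0\in\Lambda_s$. The $2^s$ points obtained by adding a subset sum of the $h_i$ to $\xi_0$ are distinct and lie in $\Lambda_0$. For unimodular $\omega_i$, the function
\[
\varphi=2^{-s/2}e_{\xi_0}\prod_{i=1}^s(1+\omega_ie_{h_i})
\]
therefore has spectrum in $\Lambda_0$ and $\|\varphi\|=1$. For independent uniform $\omega_i$ we have $\E\|\varphi\|_1=(2\sqrt2/\pi)^s$. Fix phases with $\|\varphi\|_1^2\le(8/\pi^2)^s\le2^{-3s/10}$.

The set $I=\{t:|\varphi(t)|>\|\varphi\|_1/\beta\}$ has at most $\beta n$ elements, and $\|\varphi1_{I^c}\|^2\le\|\varphi\|_1^2/\beta$. The function $f=\sum_\xi\widehat\varphi(\xi)v_\xi e_\xi$ lies in $V$, and $\|f-\varphi u\|\le\varepsilon$. Testing it on $[m]\times I$ gives
\[
1-\varepsilon\le\kappa\big(\varepsilon+\|\varphi\|_1/\sqrt\beta\big).
\]
Thus $\beta\le4\kappa^22^{-3s/10}$. The maximality of $s$ gives $2^s\gtrsim\log n/(m\log\kappa)$, which completes the proof.
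\end{proof}

\section{Conclusion}
A Gaussian t-product system with $l\le(1-\eta)m$ stably tolerates adversarial corruption of a fraction of order $\min\{1,m/\log n\}$ of each tube, and no more. A masked quantile Kaczmarz method attains this order from every initialization and needs no clean row slice. For any tensor of full rank, stably correcting a constant fraction requires $m\gtrsim\log n$.

Our constants are not optimized and should not be used to tune the algorithm. Two questions remain open. First, we do not know whether the exponent $3/10$ in Theorem~\ref{thm:barrier} can be raised to $1$, which would make Gaussian tensors optimal among all tensors. Second, our negative results concern stability. They do not exclude an efficient algorithm that corrects a constant fraction of corruptions with bounded $m$ when the remaining data are exact.

\end{document}
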